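# Adaptive mirror descent revisited: The price of an infinite Bregman diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive mirror descent methods bound their regret on a fixed convex objective by a function $R(S)$ of the sum $S$ of their squared residuals. We determine which bounds are possible when the Bregman diameter is infinite. We consider deterministic, nonincreasing step-size rules that use only subgradient feedback and depend continuously on the current subgradient, and strongly convex Bregman functions that are $C^2$ in the interior of the domain. In every such geometry of dimension at least two and infinite diameter, a nondecreasing $R$ is attainable if and only if $\int^\infty R(S)^{-2}\,dS<\infty$. In particular, even $\sqrt{S\log S}$ is impossible. The AdaMir method of Antonakopoulos and Mertikopoulos has regret of order $\sqrt S\log S$, and no better. We also give an explicit Lipschitz objective on $\mathbb R^3$, with an unbounded solution set, on which AdaMir escapes to infinity without approaching that set. This disproves their last-iterate theorem as stated.

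## 1. Introduction

Much of the appeal of adaptive first-order methods comes from one kind of estimate: the accumulated optimality gap is controlled by the feedback observed along the run. If the sum $S$ of the squared gradients grows linearly, a bound of order $\sqrt S$ gives the rate $O(1/\sqrt T)$. If $S$ stays bounded, the same bound gives $O(1/T)$. On bounded Euclidean domains, AdaGrad provides such a bound [DHS11, MS10].

Antonakopoulos and Mertikopoulos [AM21] carried this approach over to relatively continuous and relatively smooth problems. Their method, AdaMir, replaces gradient norms by Bregman residuals and does not assume a finite Bregman diameter. This matters because the diameter is infinite even for the entropy on a simplex. Their regret bound is of order $\sqrt S\log S$, and they also assert that the iterates converge to the solution set. We ask how far these two guarantees can be taken by any choice of step-size.

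**Our contributions.** We work with exact subgradients. A step-size rule is *admissible* if it is deterministic and nonincreasing, sees no function values, and is continuous in the current subgradient.

1. For Bregman functions that are $C^2$ in the interior, an admissible rule can attain regret $O(\sqrt S)$ exactly when the dimension is one or the diameter is finite. In all other such geometries, the attainable bounds are characterized by one integral test. The exponent of the logarithm in AdaMir's bound can be lowered to any number above $1/2$, but not to $1/2$.
2. The last-iterate statement [AM21, Thm. 2] fails for an explicit Euclidean problem. The same example shows that the rate $\log T/\sqrt T$ of [AM21, Thm. 1] is tight for AdaMir in dimension three.
3. For step-sizes $\varphi(S)$ with $\varphi$ nonincreasing and $\int^\infty\varphi=\infty$, convergence to the solution set holds on all relatively continuous problems if and only if $\int^\infty\varphi^2<\infty$. With $\varphi=1/R$, this is the same test.

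**Related work.** The closest lower bounds are those of Orabona and Pál [OP18], who showed that mirror descent with varying step-sizes can have linear online regret when the divergence is unbounded; see also [FHPF20]. Their adversary changes the loss between rounds. Here all feedback must come from one convex function, which is the main difficulty. Dual averaging avoids their obstruction, and the mirror Polyak step has logarithm-free rates when the optimal value is known [KDPT26]. Both lie outside our class of methods.

Traoré and Pauwels [TP21] proved that the iterates of AdaGrad converge on smooth convex problems, and mentioned nonsmooth objectives as an extension. Besançon and Le [BL26] treat generalized smoothness and give a nonconvex counterexample. Finite-horizon last-iterate values are studied in [PSPG26], and a high-dimensional instability of the related DoG method appears in [IHC23].

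Our positive results use known ideas, in particular shrinking the AdaGrad step slightly to gain summability [LO19, IHC23]. The new results are the matching lower bounds. They use a resisting oracle in the tradition of [NY83]. Their mechanism, a slow drift caused by fast oscillation, is related to the breaking of conservation laws by discrete gradient steps [KSG+21].

## 2. Problem setup and preliminaries

**Problem statement.** Let $\mathcal X\subseteq\mathbb R^d$ be convex with nonempty interior $\mathcal X^\circ$; lower-dimensional domains are viewed in their affine hull. We minimize a convex function $f$ on $\mathcal X$ with nonempty solution set $\mathcal X^*$.

As in [AM21], a *Bregman function* is a lower semicontinuous, strongly convex $h$ with $\operatorname{dom}\partial h\subseteq\mathcal X\subseteq\operatorname{dom}h$ and a continuous selection $\nabla h$ of $\partial h$. We scale the Euclidean norm so that
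$$D(u,x):=h(u)-h(x)-\langle\nabla h(x),u-x\rangle\ge\tfrac12\|u-x\|^2 .$$
The *Bregman diameter* is $\Omega=\sup\{D(u,x):u\in\mathcal X,\ x\in\operatorname{dom}\partial h\}$.

**The oracle model.** At a query point $x$, the oracle returns some $g\in\partial f(x)$. Relative continuity and relative smoothness mean, respectively, that for all $u\in\mathcal X$,
$$\langle g,x-u\rangle\le G\sqrt{2D(u,x)},\tag{RC}$$
$$f(u)\le f(x)+\langle g,u-x\rangle+LD(u,x).\tag{RS}$$
The subgradients of a convex $G$-Lipschitz function on $\mathbb R^d$ satisfy (RC).

**Mirror descent and its residuals.** Fix $X_1\in\mathcal X^\circ$ and $S_0>0$, and set
$$X_{t+1}=\arg\min_{u\in\mathcal X}\{\gamma_t\langle g_t,u\rangle+D(u,X_t)\},\qquad
\delta_t^2=\frac{\langle g_t,X_t-X_{t+1}\rangle}{\gamma_t},\qquad S_t=S_{t-1}+\delta_t^2 .$$
The optimality condition of the update and the three-point identity give
$$D(X_t,X_{t+1})+D(X_{t+1},X_t)\le\gamma_t^2\delta_t^2,\tag{1}$$
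$$D(u,X_{t+1})\le D(u,X_t)-\gamma_t\langle g_t,X_t-u\rangle+\gamma_t^2\delta_t^2 .\tag{2}$$
Under (RC), inequality (1) implies $\delta_t^2\le2G^2$. *AdaMir* is the choice $\gamma_t=S_{t-1}^{-1/2}$.

*Remark.* In [AM21] the residual is defined by equality in (1). The two definitions agree whenever $X_{t+1}\in\mathcal X^\circ$. This is always so for Legendre functions $h$, and it is so in all our lower bounds. When a constraint is active, (2) can fail for the original residual: take $\mathcal X=[0,\infty)$, $h(x)=x^2/2$, $f(x)=x$, $\gamma_t=1$, $X_t=1/2$ and $u=0$. Our positive results therefore refer to the definition above.

## 3. Regret analysis and results

**Definition 1.** An *admissible rule* consists of a number $\gamma_0<\infty$ and maps $\gamma_t=\Gamma_t(g_1,\dots,g_t)$, continuous in $g_t$, such that $0<\gamma_t\le\gamma_{t-1}$.

The rule may know $h$ and $X_1$, and its dependence on past subgradients is arbitrary. AdaMir is admissible, as is AdaGrad-Norm with a positive initial accumulator.

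**Definition 2.** Let $R:[S_0,\infty)\to(0,\infty)$ be nondecreasing. A rule *attains* $R$ if there is a constant $C$ such that
$$\operatorname{Reg}_T:=\sum_{t=1}^T[f(X_t)-\min f]\le C\,R(S_T)\quad\text{for all }T,$$
for every objective and oracle that satisfy (RC) with $G=1$ and have a solution $x^*$ with $D(x^*,X_1)\le1$.

**Theorem 1.** *Let $h$ be a Bregman function that is $C^2$ on $\mathcal X^\circ$.*

1. *If $d=1$ or $\Omega<\infty$, then AdaMir attains $R(S)=\sqrt S$.*
2. *If $d\ge2$ and $\Omega=\infty$, then some admissible rule attains $R$ if and only if*
$$\int_{S_0}^\infty\frac{dS}{R(S)^2}<\infty.\tag{3}$$

*When (3) holds, $\gamma_t=1/R(S_{t-1})$ attains $R$. The necessity of (3) uses only convex $1$-Lipschitz functions on $\mathbb R^d$.*

Part 2 covers the Euclidean plane and the entropy on the three-point simplex, among others. The threshold is the same in every geometry that it covers.

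**Corollary 1.** *In the setting of Theorem 1(2), AdaMir attains $\sqrt S\log(e+S)$ and does not attain any $R=o(\sqrt S\log S)$.*

The upper bounds are proved in Appendix A. The lower bounds, proved in Appendix B, rest on two steps. Let $\Psi$ stand for the divergence from a solution near $X_1$ to the current iterate.

**Step 1: Returning is expensive.** The oracle can switch to a very shallow cone centered at the solution. Because the step-size cannot increase, the method then incurs regret of order $\Psi/\gamma$ while $S$ barely changes. This forces $\gamma\gtrsim\Psi/R(S)$.

**Step 2: Oscillation moves the iterates outward.** The oracle can make the iterates bounce across a narrow valley while they drift away from the solution, at the rate $d\Psi\gtrsim\gamma^2\,dS$. The constant in this estimate does not depend on $h$.

Together these give $d\Psi/\Psi^2\gtrsim dS/R(S)^2$, and the left-hand side has a finite integral.

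## 4. Last-iterate analysis

In this section, as in [AM21], the extension of $f$ by $+\infty$ outside $\mathcal X$ is assumed lower semicontinuous. "Euclidean" means $\mathcal X=\mathbb R^d$ and $h=\frac12\|\cdot\|^2$, so that $\delta_t=\|g_t\|$.

### 4.1. An explicit counterexample

Define the convex Lipschitz functions
$$f_0(x,y)=\max_{|\xi|\le1}\Big\{\xi y-\tfrac13|\xi|^3x\Big\},\qquad
f_1(x,y,z)=\max\Big\{f_0(x,y),\ \sup_{j\in\mathbb N,\,j\ge1}e^{-9j^2}\big(|z|-x/j\big)\Big\}.$$
For $|y|<x$ we have $f_0=\frac23|y|^{3/2}x^{-1/2}$. Both functions are nonnegative and vanish exactly on the nonnegative $x$-axis.

**Theorem 2.** *Run Euclidean AdaMir on $f_1$ with $S_0=1$, from any point satisfying $x_1\ge1$, $\frac19\le x_1|y_1|\le\frac49$ and $0<|z_1|\le1$. Then $f_1$ is differentiable at every iterate,*
$$\|X_t\|^2\sim\tfrac16\log t,\qquad\text{and}\qquad\operatorname{dist}(X_t,\mathcal X^*)\ge|z_1|\ \text{ for all }t.$$

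Other values of $S_0$ are covered by multiplying the objective by $\sqrt{S_0}$. Theorem 2 contradicts [AM21, Thm. 2]. The proof given there uses a uniform secant inequality away from $\mathcal X^*$, which convexity does not imply when $\mathcal X^*$ is unbounded.

The same drift affects the average $\bar X_T=T^{-1}\sum_{t\le T}X_t$.

**Corollary 2.** *For each large $T$, there are a convex $2$-Lipschitz function on $\mathbb R^3$, a subgradient oracle, and a starting point with $D(x^*,X_1)\le1$, for which Euclidean AdaMir with $S_0=1$ satisfies*
$$f(\bar X_T)-\min f\ge\Big(\frac1{72}-o(1)\Big)\frac{\log T}{\sqrt T}.$$

### 4.2. What can be recovered

**Proposition 1.** *Under (RC), AdaMir satisfies $f(X_t)\to\min f$. If $\mathcal X^*$ is bounded, then also $\operatorname{dist}(X_t,\mathcal X^*)\to0$.*

For unbounded solution sets the step-size has to change, and the required change is exact.

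**Theorem 3.** *Let $\gamma_t=\varphi(S_{t-1})$, where $\varphi$ is positive and nonincreasing with $\int^\infty\varphi=\infty$.*

1. *If $\int^\infty\varphi^2<\infty$, then $\operatorname{dist}(X_t,\mathcal X^*)\to0$ for every Bregman function, under either (RC) or (RS). Under (RS), moreover, $\operatorname{Reg}_T=O(1)$.*
2. *If $\int^\infty\varphi^2=\infty$, there are a convex $1$-Lipschitz function on Euclidean $\mathbb R^3$ with $\mathcal X^*\neq\varnothing$, and a subgradient oracle, such that $\operatorname{dist}(X_t,\mathcal X^*)\to\infty$.*

For example, take $\varphi(S)=S^{-1/2}\log^{-a}(e+S)$ with $\frac12<a<1$. The average then converges at rate $O(\log^aT/\sqrt T)$ under (RC) and $O(1/T)$ under (RS), and the iterates approach $\mathcal X^*$ in both cases.

## 5. Concluding remarks

One integral test governs both guarantees, and AdaMir narrowly fails it. Theorem 1 is a statement about the mirror descent recursion and its residual-dependent regret. It is not an oracle lower bound for general algorithms. We do not know whether it extends to rules that increase their step-size, randomize, or observe function values.

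## Appendix A. Upper bounds

Write $\Delta_t=f(X_t)-\min f$ and $D_t=D(x^*,X_t)$. Summing (2) for nonincreasing step-sizes gives
$$D_{T+1}+\gamma_T\operatorname{Reg}_T\le D_{T+1}+\sum_{t\le T}\gamma_t\Delta_t\le D_1+\sum_{t\le T}\gamma_t^2\delta_t^2.\tag{A.1}$$
For positive nonincreasing $\psi$, we also have
$$\int_{S_0}^{S_T}\psi\ \le\ \sum_{t\le T}\psi(S_{t-1})\delta_t^2\ \le\ \int_{S_0}^{S_T}\psi+2G^2\psi(S_0).\tag{A.2}$$
Only the second inequality uses (RC). It follows by telescoping $\psi(S_{t-1})-\psi(S_t)$.

**Upper bounds in Theorem 1 and Corollary 1.** Combining (A.1) and (A.2) with $\psi=R^{-2}$ proves that (3) suffices. The choice $\psi(S)=1/S$ gives the bound for AdaMir.

Suppose next that $D_t\le M$ for all $t$. Divide (2) by $\gamma_t$ and sum. For AdaMir this gives
$$\operatorname{Reg}_T\le M/\gamma_T+\sum_{t\le T}\gamma_t\delta_t^2=O(\sqrt{S_T}).$$
If $\Omega<\infty$, take $M=\Omega$. If $d=1$, there are two cases at each step. Either $X_{t+1}$ lies between $X_t$ and $x^*$, and then $D_{t+1}\le D_t$. Or $x^*$ lies between $X_t$ and $X_{t+1}$, and then $D_{t+1}\le D(X_t,X_{t+1})\le2/S_0$ by (1). So $M=\max\{1,2/S_0\}$ works. ∎

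**Proof of Theorem 3(1).** Under (RC), (A.1) and (A.2) show that $X_t$ is bounded and $\sum\gamma_t\Delta_t<\infty$. Also $\sum\gamma_t\ge\sum\varphi(S_0+2G^2t)=\infty$, and convexity gives $\Delta_{t+1}\ge\Delta_t-2G^2\gamma_t$.

We conclude as in [AIS98]. If $\Delta_m\ge\varepsilon$, then $\Delta_t\ge\varepsilon/2$ as long as $\sum_{m\le j<t}\gamma_j\le\varepsilon/(4G^2)$. Hence $\sum_{t\ge m}\gamma_t\Delta_t\ge\varepsilon^2/(8G^2)$, which is impossible for large $m$. Thus $\Delta_t\to0$.

Under (RS), we follow [AM21, Lem. 2]. We have $\Delta_{t+1}\le\Delta_t-(1-L\gamma_t)\gamma_t\delta_t^2$. If $S_t\to\infty$, then $\gamma_t\to0$, so $\sum\gamma_t\delta_t^2<\infty$. This contradicts the first inequality of (A.2) with $\psi=\varphi$. So $S_t$ is bounded, and (A.1) bounds both $X_t$ and $\operatorname{Reg}_T$.

In both cases the iterates are bounded and $\Delta_t\to0$. By lower semicontinuity, all their cluster points are solutions. ∎

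**Proof of Proposition 1.** We use the tail-averaging argument of [SZ13]. Fix $T$, and put
$$W_m=\sum_{t=m}^T\gamma_t,\qquad A_m=\frac1{W_m}\sum_{t=m}^T\gamma_t\Delta_t,\qquad E_m=\sum_{t=m}^T\gamma_t^2\delta_t^2.$$
Summing (2) with $u=X_m$ gives $W_m(A_m-\Delta_m)\le E_m$. Since $W_{m+1}(A_{m+1}-A_m)=\gamma_m(A_m-\Delta_m)$, we get $A_{m+1}-A_m\le E_m(W_{m+1}^{-1}-W_m^{-1})$. Summing over $m$ and using (A.1),
$$\Delta_T\le\frac{D_1}{W_1}+\sum_{t\le T}\frac{\gamma_t^2\delta_t^2}{W_{\min\{t+1,T\}}}
\le\frac{D_1}{W_1}+\sqrt{S_T}\sum_{t\le T}\frac{\delta_t^2}{S_{t-1}\max\{1,T-t\}}.$$
The first term vanishes as $T\to\infty$. If $S_T$ is bounded, so does the second, by dominated convergence. Otherwise, use $S_T-S_t\le2G^2(T-t)$ and $\delta_t^2\le 2G^2$ to bound the second term by a constant times
$$\sqrt{S_T}\int_{S_0}^{S_T}\frac{du}{u(1+S_T-u)}=O\Big(\frac{\log S_T}{\sqrt{S_T}}\Big).$$
Thus $\Delta_T\to0$. If $\mathcal X^*$ is bounded, the sublevel sets of $f$ are compact, and the second claim follows. ∎

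## Appendix B. The regret lower bound

Assume that $d\ge2$, that $\Omega=\infty$, and that an admissible rule attains $R$ with constant $C$.

We repeatedly use the following consequence of the inverse function theorem. If $X_t$ lies in a fixed compact subset of $\mathcal X^\circ$ and $\gamma_t\|g_t\|$ is small, then
$$\nabla h(X_{t+1})=\nabla h(X_t)-\gamma_tg_t,\qquad X_{t+1}=X_t-\gamma_tAg_t,\qquad\delta_t^2=\langle g_t,Ag_t\rangle,\tag{B.1}$$
where $A$ is an average of inverse Hessians of $h$ near $X_t$.

### B.1. A long segment

First, $D(X_1,\cdot)$ is unbounded on $\mathcal X^\circ$. Suppose otherwise. Then $\mathcal X$ is bounded by strong convexity. The inequality
$$\langle\nabla h(x),u-X_1\rangle\le h(u)-h(X_1)+D(X_1,x),$$
applied to all $u$ near $X_1$, bounds $\nabla h$ on $\mathcal X^\circ$. Continuity of $\nabla h$ and lower semicontinuity of $h$ then give $\Omega<\infty$, a contradiction.

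Fix $\rho>0$ such that the closed ball of radius $2\rho$ about $X_1$ lies in $\mathcal X^\circ$ and $D(\cdot,X_1)\le1$ on it. For a point $X_1+be\in\mathcal X^\circ$ with $b>0$ and $\|e\|=1$, define
$$p(s)=X_1+se,\qquad
\Psi(s)=D(p(-\rho),p(s))=\int_{-\rho}^s(\lambda+\rho)\langle\nabla^2h(p(\lambda))e,e\rangle\,d\lambda .$$
The function $\Psi$ is increasing, $\Psi(0)\ge\rho^2/2$, and $\Psi(b)\ge D(X_1,p(b))$. So we can make $\Psi(b)$ arbitrarily large without changing $\rho$.

Given $b$ and $e$, let $\eta=1/100$. Choose $l\in(0,\rho/2]$ so small that, with $I=[-\rho,b+2l]$:

- the closed $5l$-neighborhood of $p(I)$ lies in $\mathcal X^\circ$;
- in that neighborhood, $(1-\eta)\nabla^2h(u)\preceq\nabla^2h(u')\preceq(1+\eta)\nabla^2h(u)$ whenever $\|u-u'\|\le4l$;
- $\Psi(s+2l)\le2\Psi(s)$ for $0\le s\le b$.

A *state* consists of a finite run $X_1,g_1,\dots,g_{\tau-1},X_\tau$ of the rule and a convex $1$-Lipschitz function $F$ on $\mathbb R^d$, such that:

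1. $X_\tau=o+p(s)$ for specified $s\in[0,b+2l]$ and $o$ with $\|o\|<l$;
2. $g_t\in\partial F(X_t)$ and $F(X_t)>0$ for all $t<\tau$;
3. $F<0$ on the segment $\Lambda=o+p(I)$, and hence on a neighborhood of it.

For a state we write $S=S_{\tau-1}$ and $\bar\gamma=\gamma_{\tau-1}$. The initial state has $\tau=1$, $s=0$, $o=0$ and $F\equiv-1$.

We extend runs by taking maxima. Suppose that further answers are subgradients of a convex function $F'$ at points where $F'>0>F$, and that $F'(X_t)\le F(X_t)$ for $t<\tau$. Then every answer in the extended run is a subgradient of $\max\{F,F'\}$, at a point where this function is positive.

### B.2. The cost of returning

**Lemma B.1.** *Every state satisfies $\Psi(s)\le4C\bar\gamma R(S+1)$.*

*Proof.* Let $x^*=o+p(-\rho)$ and $\bar D=D(x^*,X_\tau)$. Then $D(x^*,X_1)\le1$, and comparing Hessians in the integral formula gives $\bar D\ge\Psi(s)/2$.

Choose a thin closed ellipsoid $E\subset\mathcal X^\circ\cap\{F<0\}$ that contains $[x^*,X_\tau]$ in its interior. Its gauge about $x^*$ is
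$$m(X)=\inf\{\lambda>0:x^*+(X-x^*)/\lambda\in E\}.$$
This function is convex and Lipschitz. Away from $x^*$ it is positive and smooth, with $\langle\nabla m(X),X-x^*\rangle=m(X)$.

For small $\varepsilon>0$, the objective $f=\max\{F,\varepsilon m\}$ is $1$-Lipschitz, is consistent with the past answers, and has minimum $0$ at $x^*$. Continue the run on $f$.

The compact set $K=\{X\in E:D(x^*,X)\ge\bar D/2\}$ contains $X_\tau$ but not $x^*$. If $X_t\in K$, then (B.1) gives
$$m(X_{t+1})-m(X_t)=-\gamma_t\varepsilon\langle\nabla m,A\nabla m\rangle+O(\gamma_t^2\varepsilon^2)\le0$$
for small $\varepsilon$, uniformly over $K$ and over $\gamma_t\le\bar\gamma$. Thus $X_{t+1}\in E$. Moreover, the three-point identity gives
$$D(x^*,X_{t+1})=D(x^*,X_t)-\gamma_tf(X_t)+D(X_t,X_{t+1})\ge D(x^*,X_t)-\bar\gamma f(X_t).$$

So the iterates remain in $K$ until the additional regret exceeds $\bar D/(2\bar\gamma)$. Each such step adds at least $\varepsilon\min_Km$ to the regret and $O(\varepsilon^2)$ to the residual sum. The regret therefore exceeds $\bar D/(2\bar\gamma)$ within $O(1/\varepsilon)$ steps. For small $\varepsilon$, the residual sum is then still at most $S+1$. Hence $\bar D/(2\bar\gamma)\le CR(S+1)$. ∎

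### B.3. Moving the iterates outward

**Lemma B.2.** *Given a state with $s<b$ and a number $\kappa>0$, the run can be extended to a state $(s',S',\bar\gamma')$ such that $s\le s'\le s+2l$,*
$$S'-S\le\frac{150\,[\Psi(s')-\Psi(s)]}{\bar\gamma^2}+\kappa,\tag{B.2}$$
*and either $s'\ge s+l$ or $\bar\gamma'\le\bar\gamma/2$.*

*Proof.* We choose three small positive parameters $r$, $\omega$ and $\varepsilon$, in that order. Constants in $O(r)$ depend only on the given state.

Use affine coordinates $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ that are orthonormal for $\nabla^2h(X_\tau)$, with the $x$-axis along $e$ and with $X_\tau=(0,r,0)$. Gradients are written in the dual coordinates, and norms in this proof refer to these coordinates. In the region used below, Hessians are within $\eta$ of the identity and their inverses are within $2\eta$. Put
$$\nu=\langle\nabla^2h(X_\tau)e,e\rangle^{1/2},\qquad q=(s+\rho)\nu,\qquad a=\frac{r^2}{4q\bar\gamma}.$$
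The segment $\Lambda$ is parallel to the $x$-axis and begins at $(-q,r,0)$.

**Step 1: Oscillation.** Suppose $X_t=(x_t,\sigma r,0)$, where $\sigma=\pm1$ is the *side* of $X_t$. For $\gamma\in[\bar\gamma/2,\bar\gamma]$, define $Z(\gamma)=(x',-\sigma r,0)$ and $g(\gamma)$ by
$$\partial_xh(Z(\gamma))=\partial_xh(X_t)+\gamma a,\qquad
g(\gamma)=\frac{\nabla h(X_t)-\nabla h(Z(\gamma))}{\gamma}.$$
By the Hessian bounds, $x'$ exists, is unique, and is continuous in $\gamma$. For small $r$ it satisfies $|x'-x_t|\le(2\eta r+\bar\gamma a)/(1-\eta)\le3\eta r$. The $x$-component of $g(\gamma)$ is exactly $-a$, and
$$\|\gamma g(\gamma)-2\sigma r e_y\|\le6\eta r,\tag{B.3}$$
where $e_y$ is the second coordinate vector.

Let $\Gamma(\gamma)\le\bar\gamma$ be the step-size that the rule would choose after the answer $g(\gamma)$. There are two cases.

- If $\Gamma(\bar\gamma/2)\ge\bar\gamma/2$, continuity gives a fixed point $\Gamma(\gamma)=\gamma$. We answer $g(\gamma)$, so that $X_{t+1}=Z(\gamma)$. Call this step *exact*.
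- Otherwise, we answer $g(\bar\gamma/2)$ and end the oscillation after this step.

We also end the oscillation when an exact step reaches $x\ge l\nu$.

Each exact step increases $\partial_xh$ by at least $r^2/(8q)$. So all abscissae are at least $-3\eta r$, and on each side they increase strictly. If $\hat x$ is the positive part of the abscissa after $n$ exact steps, then
$$\frac{nr^2}{8q}\le(1+\eta)\hat x+2\eta r.$$
In particular, the oscillation ends. Let $n$ now be the total number of exact steps, and set $s'=s+\hat x/\nu$. For small $r$ we have $s'\le s+2l$, and the final alternative of the lemma holds by construction.

The integral formula for $\Psi$ gives $\Psi(s')-\Psi(s)\ge(1-\eta)q\hat x$. By (B.1) and (B.3), each step has $\delta_t^2\le18r^2/\bar\gamma^2$. The oscillation therefore adds at most
$$\frac{18(n+1)r^2}{\bar\gamma^2}\le\frac{150\,[\Psi(s')-\Psi(s)]}{\bar\gamma^2}+O(r)\tag{B.4}$$
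to the residual sum.

**Step 2: A convex function that explains these answers.** Let $x_\sigma$ be the last abscissa at which we answered on side $\sigma$. For each answer on that side, define the affine function
$$\ell_t(X)=\omega+a(x_\sigma-x_t)+\langle g_t,X-X_t\rangle .$$
On the line $\{y=\sigma r,\ z=0\}$, all these functions equal $\omega+a(x_\sigma-x)$. This is at least $\omega$ at the points where we answered.

Now consider $U_\sigma=\{x\ge-2q,\ \sigma y\le r/2,\ \|z\|\le r\}$. Since $x_\sigma\le q$, (B.3) shows that on $U_\sigma$,
$$\ell_t\le\omega+3aq-(1-9\eta)\frac{r^2}{\bar\gamma}=\omega-0.16\,\frac{r^2}{\bar\gamma}<0\tag{B.5}$$
for small $\omega$. The set $U_\sigma$ contains the iterates of the opposite side. Hence $F'=\max_t\ell_t$ is positive at each answered point and has the given answer as a subgradient there.

We also need $F'<0$ at the point $X_{T+1}$ reached after the last answer $g_T=g(\gamma)$. Here $0<\gamma_T\le\gamma$, and
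$$X_{T+1}=X_T-\gamma_TAg_T=Z(\gamma)+(\gamma-\gamma_T)A'g_T$$
for averaged inverse Hessians $A$ and $A'$. By (B.3), the products $\langle g_t,Ag_T\rangle$ and $\langle g_t,A'g_T\rangle$ are positive when $X_t$ and $X_T$ are on the same side, and negative otherwise.

In the first case, $\ell_t(X_{T+1})<\ell_t(X_T)=\omega$. In the second, $\ell_t(X_{T+1})\le\ell_t(Z(\gamma))<\omega$, because $Z(\gamma)$ lies beyond the last answered point on its line. Since $\ell_t-\omega$ does not depend on $\omega$, a small $\omega$ gives $F'(X_{T+1})<0$.

All new iterates are within $O(r)$ of $\Lambda$, so $F<0$ at them. The Lipschitz constant of $F'$ and its values at the old iterates are $O(r)$. Thus, for small $r$, the function $\max\{F,F'\}$ is $1$-Lipschitz in the original norm and explains the whole run.

**Step 3: Moving to the middle of the valley.** By (B.3), $X_{T+1}$ has $|y|\le2r$ and $\|z\|\le r/2$. If $|y|\le r/4$, skip this step. Otherwise, let $\sigma$ be the sign of $y$, and answer $\varepsilon\sigma e_y$ for as long as $\sigma y>r/4$.

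For small $\varepsilon$, each such step decreases $\sigma y$ by a positive amount of at most $r/4$. It moves the other coordinates by at most $3\eta$ times that amount. By (B.3) it decreases every $\ell_t$ of side $\sigma$, and the iterates stay in $U_{-\sigma}$. So both $F$ and $F'$ remain negative, and for small $\varepsilon$ the run is consistent with
$$f=\max\{F,\ F',\ \varepsilon(\sigma y-r/8),\ 0\}.$$
This objective vanishes at $(-q,0,0)$, a point within Euclidean distance $2\rho$ of $X_1$. The assumed regret bound therefore applies to it.

Each step of this phase adds at least $\varepsilon r/8$ to the regret and at most $2\varepsilon^2$ to the residual sum. After $\lceil\varepsilon^{-3/2}\rceil$ steps, the regret would be at least $r\varepsilon^{-1/2}/8$, while the residual sum would have grown by only $O(\sqrt\varepsilon)$. For small $\varepsilon$ this violates the regret bound. So the phase ends earlier and adds $O(\sqrt\varepsilon)$ to the residual sum. Together with (B.4), this proves (B.2).

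**Step 4: The new state.** Let $X_{\tau'}$ be the current point, and set $o'=X_{\tau'}-p(s')$. Then $o'=o+O(r)$. For small $r$, we therefore have $\|o'\|<l$, and $F<0$ on $\Lambda'=o'+p(I)$.

Along $\Lambda'$ the coordinates $y$ and $z$ are constant, with $|y|\le r/4$ and $\|z\|\le r$, and $x\ge-q-O(r)$. Thus $\Lambda'\subset U_{+1}\cap U_{-1}$, and $F'<0$ on $\Lambda'$ by (B.5).

If Step 3 was skipped, the new function is $\max\{F,F'\}$. Otherwise, choose $\theta$ strictly between the last two values of $\sigma y$, and take $\max\{F,F',\varepsilon(\sigma y-\theta)\}$. The last piece is positive at every point answered in Step 3 and negative on $\Lambda'$. ∎

### B.4. Proof of the lower bounds

Fix $\bar S>S_0$, and choose $b$ and $e$ with $\Psi(b)>4C\gamma_0R(\bar S+1)$. By Lemma B.1, every state with $S\le\bar S$ satisfies
$$s<b\qquad\text{and}\qquad\bar\gamma\ge\frac{\rho^2}{8CR(\bar S+1)}.$$
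Starting from the initial state, apply Lemma B.2 as long as $S\le\bar S$. Choose the errors so that $\sum_k\kappa_k\le\min\{S_0,R(S_0)^2\}$. Each application advances $s$ by at least $l$ or at least halves $\bar\gamma$, so the process stops.

Denote the successive values by $S^{(k)}$, $\Psi_k$ and $\bar\gamma_k$, for $0\le k\le N$. Then $S^{(N)}>\bar S$ and $\Psi_k\le\Psi_{k+1}\le2\Psi_k$.

**Necessity in Theorem 1(2).** By (B.2) and Lemma B.1,
$$
\begin{aligned}
\int_{S_0+1}^{\bar S+1}\frac{dS}{R(S)^2}
&\le\sum_{k<N}\frac{S^{(k+1)}-S^{(k)}}{R(S^{(k)}+1)^2}
\le1+2400C^2\sum_{k<N}\frac{\Psi_{k+1}-\Psi_k}{\Psi_k^2}\\
&\le1+4800C^2\sum_{k<N}\Big(\frac1{\Psi_k}-\frac1{\Psi_{k+1}}\Big)
\le1+\frac{9600\,C^2}{\rho^2}.
\end{aligned}
$$
The right-hand side does not depend on $\bar S$, which proves (3). ∎

**Lower bound in Corollary 1.** For AdaMir, take $\gamma_0=S_0^{-1/2}$. Since $\delta_t^2\le2$, every state has $S^{-1/2}\le\bar\gamma\le cS^{-1/2}$, where $c=(1+2/S_0)^{1/2}$. By (B.2),
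$$150\,\Psi_N\ge\sum_{k<N}\frac{S^{(k+1)}-S^{(k)}}{S^{(k)}}-1\ge\log\frac{S^{(N)}}{S_0}-1 .$$
Lemma B.1 then gives
$$R(S+1)\ge\frac{\sqrt S\,[\log(S/S_0)-1]}{600\,cC}$$
at $S=S^{(N)}$, and this value can be made arbitrarily large. ∎

## Appendix C. Divergent trajectories

**Proof of Theorem 2.** We first run AdaMir on $f_0$. Put $\xi_t=\sqrt{|y_t|/x_t}$ and $u_t=x_t\xi_t/\gamma_t$. We claim that $x_t\ge1$ and $u_t\in[\frac13,\frac23]$ for all $t$. This holds for $t=1$.

If it holds at time $t$, then $0<\xi_t\le\frac23$, and the gradient is $(-\xi_t^3/3,\ \xi_t\operatorname{sign}y_t)$. Hence
$$x_{t+1}=x_t+\tfrac13\gamma_t\xi_t^3,\qquad|y_{t+1}|=\gamma_t\xi_t(1-u_t),\qquad\delta_t^2=\xi_t^2+\tfrac19\xi_t^6,$$
and therefore
$$u_{t+1}^2=u_t(1-u_t)\Big(1+\frac{\gamma_t\xi_t^3}{3x_t}\Big)\big(1+\gamma_t^2\delta_t^2\big).$$
Here $u_t(1-u_t)\in[\frac29,\frac14]$, and the product of the other two factors lies in $[1,1.6]$. So $u_{t+1}^2\in[\frac29,\frac25]$, which proves the claim.

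Let $Q_t=3x_t^2+y_t^2$. Since $|y_t|=x_t\xi_t^2$, the first-order terms in its increment cancel:
$$Q_{t+1}-Q_t=\gamma_t^2\big(\xi_t^2+\tfrac13\xi_t^6\big).\tag{C.1}$$
If $S_t$ were bounded, (C.1) would bound $x_t$. Then $\xi_t=u_t\gamma_t/x_t$ would be bounded away from zero, and $S_t$ would diverge. So $S_t\to\infty$, and consequently $\gamma_t$, $\xi_t$ and $y_t$ tend to zero.

Now (C.1) gives $3x_t^2\sim\sum_{j<t}\delta_j^2/S_{j-1}\sim\log S_t$. Also, $S_t^2-S_{t-1}^2$ is comparable to $x_t^{-2}$, and $1\le x_t^2=O(\log t)$. It follows that
$$S_t=t^{1/2+o(1)},\qquad x_t^2\sim\tfrac16\log t,\qquad\frac{f_0(x_t,y_t)}{x_t}=\tfrac23\xi_t^3=t^{-3/4+o(1)}.\tag{C.2}$$

It remains to pass to $f_1$. By (C.1), $Q_t-Q_1\ge\log S_{t-1}$. As $y_t^2\le1\le Q_1$, this yields $\gamma_t\ge e^{-3x_t^2/2}$, and so
$$f_0(x_t,y_t)=\frac{2u_t^3\gamma_t^3}{3x_t^2}\ge\frac{2}{81}\,x_t^{-2}e^{-9x_t^2/2}>e^{-9x_t^2}.$$
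At $(x_t,y_t,z_1)$, a term of the supremum defining $f_1$ can be positive only if $j>x_t$, and it is then at most $e^{-9x_t^2}$. Thus $f_1=f_0$ near each of these points. The trajectory on $f_1$ is therefore $(x_t,y_t,z_1)$. ∎

**Proof of Corollary 2.** Let $\varepsilon=\frac1{12}\sqrt{\log T/T}$ and
$$f=\max\{f_0(x,y),\ \varepsilon x+z,\ \varepsilon x-z\}.$$
Its minimum is $0$, attained at the origin. Start at $(1,\frac14,0)$, and let the oracle return the gradient of one active piece.

The trajectory follows (C.2) until the first time $\tau$ at which a linear piece is used. Hence $\tau=T^{2/3+o(1)}$ and $x_\tau\sim\frac13\sqrt{\log T}$.

Steps on $f_0$ never decrease $x$. Each step on a linear piece increases the residual sum by at least one, so the $j$-th such step decreases $x$ by at most $\varepsilon/\sqrt j$. The total decrease up to time $T$ is thus at most $2\varepsilon\sqrt T=\frac16\sqrt{\log T}$. It follows that the average abscissa $\bar x_T$ is at least $(\frac16-o(1))\sqrt{\log T}$. Finally, $f(\bar X_T)\ge\varepsilon\bar x_T$. ∎

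**Proof of Theorem 3(2).** Write points as $(w,y)$, with $w=(x,z)$. We build the run in stages, with radii $r_1\le\frac12$ and $r_{k+1}\le r_k/2$. After a translation, $X_1=(0,r_1)$.

*The run.* Suppose that stage $k$ begins at $(w^k,\pm r_k)$ with step-size $\bar\gamma_k$. Set
$$v_k=\big(1,(1+x^k)^{-1/2}\big),\qquad B_k=2\langle v_k,w^k\rangle+2,\qquad a_k=\frac{r_k^2}{4\bar\gamma_kB_k}.$$
A step is the *last* of its stage if $\gamma_t<\bar\gamma_k/2$, or if it is step number $\lceil r_k^{-2}\rceil$ of the stage. We prescribe $y_{t+1}=-r_{k+1}\operatorname{sign}y_t$ at the last step, and $y_{t+1}=-y_t$ otherwise. To achieve this, we answer
$$g_t=(-a_kv_k,\ \xi_t),\qquad \xi_t=(y_t-y_{t+1})/\gamma_t .$$
Every step of the stage has squared length at most $5r_k^2$. The vector $w_t$ stays in the nonnegative quadrant, and $\langle v_k,w_t\rangle\le B_k/2$ throughout the stage.

*Consistency.* Define
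$$\ell_t(w,y)=a_k\big(B_k-\langle v_k,w\rangle\big)+\xi_t(y-y_t).$$
Then $\ell_t(X_t)>0$, and the functions of the same stage and side agree on the plane $y=y_t$. If $w\ge0$ and $y\operatorname{sign}y_t\le r_k/2$, then
$$\ell_t(w,y)\le\frac{r_k^2}{4\bar\gamma_k}-\frac{r_k^2}{2\gamma_t}<0.$$
This covers the opposite side, all later stages, and the nonnegative $x$-axis.

Earlier stages are handled by the choice of $r_k$. Before choosing it, we know an upper bound $\hat S$ for the residual sum at the start of stage $k$. The steps before the last add at most $20/\bar\gamma_k^2$ to this sum. Hence all step-sizes in the stage are at least $\varphi(\hat S+20/\varphi(\hat S)^2)$, whatever the value of $r_k$. So we can take $r_k$ small enough that each new $\ell_t$ is $1$-Lipschitz and satisfies $\ell_t(X_j)\le\ell_j(X_j)$ at every iterate $X_j$ of an earlier stage. Therefore $\sup_t\ell_t(X_j)=\ell_j(X_j)>0$ for all $j$.

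*Escape.* Suppose that $x_t$ is bounded. Since $0\le z_t\le x_t$, the numbers $B_k$ are then bounded. Every step other than the last advances $x$ by at least $r_k^2/(8B_k)$, and $\sum r_k^2<\infty$. It follows that
$$\sum_t\gamma_t^2\delta_t^2=\sum_t\|X_{t+1}-X_t\|^2<\infty.$$
A stage that ends by its step count contributes at least $3$ to this sum. So all but finitely many stages halve the step-size, which forces $S_t\to\infty$. By (A.2), the sum is then at least $\int_{S_0}^\infty\varphi^2=\infty$, a contradiction.

Thus $x_t\to\infty$. By the choice of $v_k$, we get $z_t\ge\int_0^{x_t}(1+u)^{-1/2}du\to\infty$ and $z_t/x_t\to0$.

*The objective.* Only finitely many iterates lie outside each cone $K_j=\{\|(z,y)\|\le x/j\}$, $j\ge1$. So we can choose $c_j\in(0,1]$ with $c_j\operatorname{dist}(X_t,K_j)\le\ell_t(X_t)$ for all $t$. The function
$$f=\max\Big\{\sup_t\ell_t,\ \sup_jc_j\operatorname{dist}(\cdot,K_j)\Big\}$$
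is convex, nonnegative and $1$-Lipschitz, and $g_t\in\partial f(X_t)$ for all $t$. It vanishes exactly on the nonnegative $x$-axis. Hence $\operatorname{dist}(X_t,\mathcal X^*)\ge z_t\to\infty$. ∎
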